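# Optimal Gradient Integrability for Global Solutions of Planar Total Variation Models with Nonconvex Data Terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional lifting computes global minimizers of the total variation plus a nonconvex data term $g(x,u)$. We ask how steep such a minimizer can be where it does not jump, and find the optimal answer in the interior of a planar domain. If $g$ is of class $C^3$, then $\partial_t^2g(x,u)\nabla u$ is locally in $L^p$ for every $p<3/2$, and $Du$ has no Cantor part where $\partial_t^2g\neq0$. No convexity or nondegeneracy of $g$ is needed. The estimate fails at $p=3/2$ for a $C^\infty$ data term with a unique minimizer. If $\partial_tg$ is Lipschitz in $x$, and $\partial_t^2g$ is continuous and only $\beta$-Hölder in $x$ with $0<\beta<1$, we obtain a weak $L^{1+\beta/2}$ estimate. This exponent is also optimal. The proof uses a local form of the thresholding principle to bound how often a level curve can enter and leave the jump set.

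## 1. Introduction

Many problems in computer vision, such as stereo and outlier filtering, combine a convex regularizer with a nonconvex data term. Pock, Cremers, Bischof, and Chambolle [13] showed that such energies can be minimized globally by treating the graph of the unknown as an interface in one more dimension. Their first example is

$$\min_{u\in BV(\Omega;\Delta)}\Big\{F(u)=\int_\Omega|Du|+\int_\Omega g(x,u(x))\,dx\Big\},\tag{1.1}$$

where $\Omega\subset\mathbb R^2$ is a bounded Lipschitz domain and $\Delta=[t_0,t_1]$ is the range of labels.

The interface may have vertical parts, which in [13] represent depth discontinuities. A $BV$ function can also have a Cantor part, or a gradient that is barely integrable, and its graph is then vertical or nearly vertical without any jump. This raises the question of how close to vertical a global solution can come when it does not jump.

**1.1. Convex data terms.** For the quadratic data term $(t-I(x))^2$ the answer is known. If the image $I$ is Lipschitz, the solution is locally Lipschitz [6, 14]. The reason is that the data term pushes neighboring level curves apart.

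**1.2. Nonconvex data terms.** Where $g$ is concave in $t$, level curves are pushed together, and smooth data produce jumps. Write the level curves as graphs $x_2=\gamma_t(y)$. Their spacing $\varphi=\partial_t\gamma_t$ is comparable to $1/|\nabla u|$, and away from jumps it formally satisfies $\partial_y^2\varphi\approx-\partial_t^2g$. This allows $\varphi\sim y^2$, which suggests that $\int|\nabla u|^p\approx\iint\varphi^{1-p}$ is finite only for $p<3/2$.

The difficulty lies where $g$ is convex in $t$. There a level curve can be drawn into a large jump by distant labels, leave it, and rejoin it, possibly infinitely often. Each short excursion produces a very large gradient.

**1.3. Contributions.** All results concern (1.1) in the plane, under the regularity assumption (3.1) on $g$.

- We prove an interior weak $L^{1+\beta/2}$ estimate for $\partial_t^2g(x,u)\nabla u$ when $\partial_t^2g$ is $\beta$-Hölder in $x$. For $C^3$ data this gives every exponent below $3/2$ (Theorem 3.1).
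- We show that these exponents cannot be improved, and that the factor $\partial_t^2g$ cannot be dropped (Theorem 6.1).
- We show that the chord condition of conservation laws holds at every interior discontinuity (Lemma 4.1). We then bound the number of excursions from the jump set at each scale (Proposition 4.5).

Section 2 discusses earlier work. Section 3 states the main result and introduces level curves. Section 4 studies the vertical parts of the graph, and section 5 completes the proof. Section 6 gives the examples.

## 2. Related work

The closest work is that of Caselles, Chambolle, and Novaga [5, 6] on strictly convex data terms. From it we take the idea of comparing the curvatures of neighboring level sets. Later results give Lipschitz bounds in all dimensions [14], $W^{1,1}$ regularity in convex domains [10], and jump estimates for more general regularizers [7, 16]. All of them assume a convex data term. We are not aware of an earlier higher integrability estimate for (1.1) with nonconvex data.

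Several ingredients have counterparts elsewhere. The chord condition is Oleinik's entropy condition [12], with $g$ in the role of the flux. The absence of a Cantor part parallels the $SBV$ theorem of Ambrosio and De Lellis [2] and its variants for nonconvex fluxes (see [4]). Ordered level curves form a continuum version of the multiple membrane problem [15], in which quadratic detachment is familiar. For the Mumford–Shah functional, higher integrability of $\nabla u$ with an unspecified exponent was proved in [9], by different means. Averaging over thresholds, which we use in Lemma 4.2, is the mechanism behind [8] and [13, Theorem 3.1]. Our examples use calibrations [1, 13].

## 3. Main result and level curves

Primes denote derivatives in $t$. We assume that $g$, $g'$, and $g''$ are continuous on $\overline\Omega\times\Delta$, and that for some $L>0$ and $0<\beta<1$,

$$\begin{gathered}|g'|,\,|g''|\le L,\qquad|g'(x,t)-g'(\hat x,t)|\le L|x-\hat x|,\\|g''(x,t)-g''(\hat x,t)|\le L|x-\hat x|^\beta.\end{gathered}\tag{3.1}$$

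We write $Du=\nabla u\,dx+D^ju+D^cu$ for the decomposition into absolutely continuous, jump, and Cantor parts [3]. We identify $u$ with its approximate limit wherever that exists.

**Theorem 3.1.** *Assume (3.1), and let $u$ be a global minimizer of (1.1). Then $g''(x,u)\,D^cu=0$. Moreover, for every $\Omega'\Subset\Omega$ the function $V=|g''(x,u)|\,|\nabla u|$ satisfies*

$$\int_{\Omega'\cap\{V>\lambda\}}V\,dx\le C\lambda^{-\beta/2}\qquad\text{for all }\lambda>0,\tag{3.2}$$

*where $C$ depends only on $\beta$, $L$, $|\Delta|$, $\Omega'$, and $\Omega$. In particular, $V\in L^{1+\beta/2,\infty}_{\rm loc}(\Omega)$. If $g''$ is Lipschitz in $x$, uniformly in $t$, then $V\in L^p_{\rm loc}(\Omega)$ for every $p<3/2$.*

The last assertion follows from (3.2), because (3.1) then holds for every $\beta<1$.

**Corollary 3.2.** *Every global minimizer belongs to $SBV(\Omega)$ in each of the following cases.*

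(i) *$g\in C^\infty(\mathbb R^3)$, and at no point do all the derivatives $\partial_t^jg$, $j\ge2$, vanish.*

(ii) *$g(x,t)=\psi(t-I(x))$, where $I$ is Lipschitz, $\psi\in C^3(\mathbb R)$, and $\{\psi''=0\}$ is a null set.*

*Proof.* For $w\in BV$, the measure $D^cw$ vanishes on $w^{-1}(N)$ whenever $|N|=0$ [3, Proposition 3.92]. For (ii), apply this to $w=u-I$ and use Theorem 3.1.

For (i), suppose that $w=\partial_t^jg(x,u)$ vanishes $|D^cu|$-a.e. The chain rule [3, Theorem 3.96] gives $D^cw=\partial_t^{j+1}g(x,u)D^cu$, and this measure must vanish. By induction from $j=2$, all these derivatives vanish $|D^cu|$-a.e. Hence $D^cu=0$. ∎

Case (ii) includes the Cauchy, Welsch, and Geman–McClure penalties.

**3.1. Level sets.** Let $E_t=\{u>t\}$, and let $P$ denote the perimeter in $\Omega$. The coarea formula gives

$$F(u)=\int_\Omega g(x,t_0)\,dx+\int_\Delta\Big(P(E_t)+\int_{E_t}g'(x,t)\,dx\Big)dt.\tag{3.3}$$

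Every nested family of sets defines a competitor in (3.3).

Put $\kappa=g'(x,u)$. Comparison with $u+\varepsilon(w-u)$ shows that $u$ minimizes $\int|Dw|+\int\kappa w$ over $BV(\Omega;\Delta)$. By the coarea formula, almost every $E_t$ minimizes

$$P(E)+\int_E\kappa\,dx.\tag{3.4}$$

Since $E_t=\bigcup_{s>t}E_s$, lower semicontinuity extends this to every $t\in(t_0,t_1)$.

We use two standard facts about planar minimizers of (3.4) with bounded $\kappa$ [11, Chapters 21, 26, and 28]. First, the boundary, understood as the support of the perimeter measure, is a $C^1$ curve. Second, consider minimizers in discs that exhaust the plane, with $\|\kappa\|_\infty\to0$ and with boundaries that meet a fixed disc. Then a subsequence converges to a half-plane, and the boundaries converge locally in $C^1$.

Let $B_r$ be the disc of radius $r$ about the origin, and let $T$ be the set of $t\in(t_0,t_1)$ for which $\partial E_t$ meets $B_5$. Since the sets $E_t$ are nested, $T$ is an interval. Dots denote derivatives in $y=x_1$.

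**Lemma 3.3.** *There is an absolute constant $L_0\in(0,1/20]$ with the following property. If $L\le L_0$ and $B_{1/L_0}\subset\Omega$, then after a rotation there are $C^1$ functions $\gamma_t$, $t\in T$, such that*

$$E_t=\{x_2>\gamma_t(x_1)\}\ \text{ in }(-7,7)^2,\qquad|\gamma_t|<7,\qquad|\dot\gamma_t|\le1/10.$$

*Proof.* Choose $e_2$ to be the inner normal of one of these sets at a boundary point in $B_5$. Suppose that the claim fails for a second set along a sequence $L_0\to0$. Along a subsequence, the two sets converge to half-planes. These are nested, so both have inner normal $e_2$. This contradicts the $C^1$ convergence. ∎

**3.2. Local setting.** The function $u(x_0+\rho x)$ is a minimizer for the data term $\rho g(x_0+\rho x,t)$. For $\rho\le1$, this data term satisfies (3.1) with constant $\rho L$. By a finite covering, it suffices to prove Theorem 3.1 in $B_1$ under the hypotheses of Lemma 3.3. We may assume that $T\ne\emptyset$, since otherwise $u$ is constant in $B_5$. Until the end of section 5, constants $C$ depend only on $\beta$ and $|\Delta|$.

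The functions $\gamma_t$ are nondecreasing in $t$, and $\gamma_{t+h}\to\gamma_t$ uniformly as $h\downarrow0$. For $x\in B_5$ define

$$\begin{aligned}u^-(x)&=\inf T+|\{t\in T:\gamma_t(x_1)<x_2\}|,\\u^+(x)&=\inf T+|\{t\in T:\gamma_t(x_1)\le x_2\}|.\end{aligned}$$

Both functions equal $u$ a.e., and they are its one-sided limits along vertical lines. By Fatou's lemma, $u^-$ is lower and $u^+$ is upper semicontinuous.

The interval $U(x)=[u^-(x),u^+(x)]$ is the fiber of the graph over $x$. Every level whose curve passes through $x$ belongs to $U(x)$. Conversely, the curve of every level in the interior of $U(x)$ passes through $x$.

Put $X(y,t)=(y,\gamma_t(y))$. We call $(y,t)$ **free** if $U(X(y,t))=\{t\}$. Let

$$T_0=\{t\in T:|\gamma_t(0)|\le2\},\qquad k(y,t)=g''(X(y,t),t).$$

All curves that meet $B_1$ have their level in $T_0$. For $t\in T_0$ and $|y|\le3$ we have $X(y,t)\in B_4$, and

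$$|k(y,t)-k(\hat y,t)|\le2L|y-\hat y|^\beta.\tag{3.5}$$

The measure that we need to control is

$$\omega=|k(y,t)|\,\mathbf 1_{\{(y,t)\text{ free}\}}\,dy\,dt\qquad\text{on }[-1,1]\times T_0.$$

By (3.4), the curvature $H_t=\partial_y\big(\dot\gamma_t/\sqrt{1+\dot\gamma_t^2}\big)$ satisfies $|H_t|\le L$. Thus the slopes $\dot\gamma_t$ are uniformly Lipschitz. Lowering the curve adds a strip in which $u\to u^-$, and raising it removes a strip in which $u\to u^+$. These two variations give

$$-g'(X,u^-(X))\le H_t(y)\le-g'(X,u^+(X))\tag{3.6}$$

for every $t\in T$ and a.e. $y$ with $X=X(y,t)\in B_5$. Finally, for $w=\gamma_{t+h}-\gamma_t\ge0$ we have

$$H_{t+h}-H_t=\partial_y(a\dot w),\qquad a=\int_0^1\big(1+(\dot\gamma_t+\theta\dot w)^2\big)^{-3/2}d\theta\in[\tfrac12,1].\tag{3.7}$$

## 4. Vertical parts of the graph

The chord of a function over $[s,t]$ is the affine function that agrees with it at $s$ and $t$.

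**4.1. Two comparison lemmas.** The first lemma holds at every point, including isolated discontinuities.

**Lemma 4.1.** *If $\bar x\in B_5$ and $u^-(\bar x)<u^+(\bar x)$, then $g(\bar x,\cdot)$ lies on or above its chord over $U(\bar x)$.*

*Proof.* Write $U(\bar x)=[s_-,s_+]$ and $\bar y=\bar x_1$. Fix $c\in(s_-,s_+)$ and $\varepsilon>0$. Take a small rectangle about $\bar x$ on which $u^+<s_++\varepsilon$. Let $\eta(y)\zeta(x_2)$ be smooth and supported in it, with $\eta\ge0$, $0\le\zeta\le1$, and $\zeta=1$ near $\bar x_2$.

For small $\theta>0$, replace $\gamma_t$ by $\gamma_t+\theta\eta\,\zeta(\gamma_t)$ for all $t>c$. This preserves the order of the curves. We differentiate (3.3) at $\theta=0$. Since $\eta$ is arbitrary,

$$\int_{T\cap\{t>c\}}\big(H_t(y)+g'(X(y,t),t)\big)\,\zeta(\gamma_t(y))\,dt\le0$$

for a.e. $y$ near $\bar y$. For such $y$, the factor $\zeta(\gamma_t(y))$ equals $1$ when $c<t<s_+$, and vanishes when $t>s_++\varepsilon$. Hence, in a smaller neighborhood of $\bar y$,

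$$\int_c^{s_+}H_t\,dt\le-\big(g(\bar x,s_+)-g(\bar x,c)\big)+3L\varepsilon.$$

Lowering the curves with $t<c$ gives in the same way

$$\int_{s_-}^cH_t\,dt\ge-\big(g(\bar x,c)-g(\bar x,s_-)\big)-3L\varepsilon.$$

Suppose that $g(\bar x,c)$ is strictly below the chord, and take $\varepsilon$ small. Near $\bar y$, the mean of $H_t$ over $(c,s_+)$ minus its mean over $(s_-,c)$ is then bounded above by a negative constant.

The curves with $s_-<t<s_+$ are ordered and pass through $\bar x$, so they share a tangent there. Thus in $\ddot\gamma_t=(1+\dot\gamma_t^2)^{3/2}H_t$, the first factor tends to a common constant as $y\to\bar y$, uniformly in $t$. It follows that

$$W=\frac1{s_+-c}\int_c^{s_+}\gamma_t\,dt-\frac1{c-s_-}\int_{s_-}^c\gamma_t\,dt$$

is strictly concave near $\bar y$. This is impossible, since $W\ge0$ and $W(\bar y)=0$. ∎

The second lemma is a local form of thresholding.

**Lemma 4.2.** *Suppose that the curves $\gamma_\tau$, $s<\tau<t$, all agree at $y_1$ and all agree at $y_2>y_1$. Let $N$ be the closure of the region between them over $[y_1,y_2]$, and suppose that $N\subset B_5$. If $g(x,\cdot)$ is strictly above its chord on $(s,t)$ for every $x\in N$, then the curves coincide on $[y_1,y_2]$.*

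*Proof.* For $\theta\in(s,t)$, replace all these curves by $\gamma_\theta$ on $[y_1,y_2]$. The resulting competitor $u_\theta$ differs from $u$ only on $N'=N\cap\{s<u<t\}$. There it equals $t$ where $u>\theta$, and $s$ elsewhere.

Now average over $\theta$, uniformly in $(s,t)$. The total variation is the integral of the lengths of the level curves, so its mean is $\int|Du|$. For $x\in N'$, the mean of $g(x,u_\theta(x))$ is the value of the chord at $u(x)$, which is strictly less than $g(x,u(x))$. Minimality forces $|N'|=0$. Two distinct curves would enclose a subset of $N'$ of positive area. ∎

**4.2. Attached levels.** Let $t\in T_0$, $|y|\le3$, and $X=X(y,t)$. We write $y\in A_t^-$ if there is an $s<t$ such that $[s,t]\subset U(X)$ and $g(X,\cdot)$ lies on or above its chord over $[s,t]$. We define $A_t^+$ in the same way with $s>t$. The sets formed from these below are projections of Borel sets, and are therefore measurable.

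**Lemma 4.3.** *If $k(y,t)>0$ and $(y,t)$ is not free, then $y\in A_t^-\cup A_t^+$.*

*Proof.* If $t$ is an endpoint of $U(X)$, this is Lemma 4.1. Otherwise, let $\Lambda$ be the tangent line to $g(X,\cdot)$ at $t$. By Lemma 4.1, $\Lambda(t)$ is at least the value at $t$ of the chord over $U(X)$. So $\Lambda\ge g(X,\cdot)$ at one endpoint, say $u^-(X)$.

Since $k>0$, we have $g(X,\cdot)>\Lambda$ just to the left of $t$. Let $s$ be the largest point of $[u^-(X),t)$ at which they agree. Then $\Lambda$ is the chord over $[s,t]$, and $y\in A_t^-$. ∎

The next lemma shows that few levels can detach and then reattach to the same side within a short distance. For a closed interval $Y$, put $k_Y(t)=\max_{y\in Y}k(y,t)_+$.

**Lemma 4.4.** *Let $Y\subset[-1,1]$ be a nondegenerate closed interval, and let $\ell>0$. Let $S$ be the set of $t\in T_0$ such that*

- *$(y,t)$ is free for some $y\in Y$, and*
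- *there are $y_1,y_2\in A_t^-$ with $Y\subset[y_1,y_2]$ and $y_2-y_1\le\ell$.*

*Then $\int_Sk_Y(t)\,dt\le8L|\Delta|\,\ell^\beta$. The same holds with $A_t^+$ in place of $A_t^-$.*

*Proof.* Fix $t\in S$ and put $x^i=X(y_i,t)$. Of the two intervals provided by the definition of $A_t^-$, take the shorter one, $[s,t]$. It lies in $U(x^1)\cap U(x^2)$. At one of the two points, which we call $\bar x$, the function $g(\bar x,\cdot)$ lies on or above its chord $\Lambda$ over $[s,t]$.

The region $N$ between the curves $\gamma_\tau$, $s<\tau<t$, over $[y_1,y_2]$ lies in $B_5$ and within distance $2\ell$ of $\bar x$. Put

$$m=2L\ell^\beta,\qquad G(\tau)=g(\bar x,\tau)+m\tau^2.$$

By (3.1), $G-g(x,\cdot)$ is convex for every $x\in N$. Let $\hat G$ be the convex envelope of $G$ on $[s,t]$, and let $Z=\{\tau\in(s,t):G(\tau)=\hat G(\tau)\}$.

On each component of $(s,t)\setminus Z$, the function $G$ is strictly above its chord. So is $g(x,\cdot)$, for every $x\in N$. By Lemma 4.2, no level in this component is free anywhere on $[y_1,y_2]$. Hence $S\cap(s,t)\subset Z$.

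For $\tau\in S\cap(s,t)$ we have $G''(\tau)\ge0$, and $G''(\tau)\ge k(y,\tau)$ for all $y\in Y$. Also $\hat G'=G'$ on $Z$, so $\hat G''=G''$ a.e. on $Z$. Therefore

$$\int_{S\cap(s,t)}k_Y\,d\tau\le\hat G'(t-)-\hat G'(s+).$$

The convex function $\Lambda(\tau)+m\tau^2$ lies below $G$, hence below $\hat G$, and it agrees with $\hat G$ at both endpoints. Comparing slopes at the endpoints gives

$$\int_{S\cap(s,t)}k_Y\,d\tau\le2m(t-s).\tag{4.1}$$

As $t$ ranges over $S$, the open intervals $(s(t),t)$ cover all but countably many points of $S$, because the intervals of uncovered points are pairwise disjoint. Any compact subset of their union is covered by finitely many of them, with no point in more than two. Summing (4.1) gives the bound $4m|\Delta|$. The argument for $A_t^+$ is symmetric. ∎

**4.3. Counting excursions.** We now apply Lemma 4.4 at all scales.

**Proposition 4.5.** *For $0<r\le1$,*

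$$\omega\big(\{k>0,\ \operatorname{dist}(y,A_t^-\cup A_t^+)\le r\}\big)\le Cr^\beta.$$

*Proof.* By symmetry it suffices to treat $A_t^-$. Fix an integer $n$ with $n^{1-\beta}\ge8$. At generation $j\ge0$, divide $[-1,1]$ into $n^j$ closed intervals of length $r_j=2n^{-j}$.

Call such an interval $Y$ *marked* for $t$ if it contains a point $y$ with $(y,t)$ free, and its concentric triple $3Y$ meets $A_t^-$. Define

$$M_j=\sum_{Y\text{ of generation }j}\ \int_{\{t\in T_0\,:\,Y\text{ is marked for }t\}}k_Y(t)\,dt.$$

The parent of a marked interval is marked, and $k_Y$ does not decrease on passing to the parent.

Fix $t$ and a parent of generation $j$. Set aside its two leftmost and its two rightmost marked children. These contribute at most $4M_j$ to $M_{j+1}$ in total.

Any other marked child $Y$ has marked siblings at least two positions away on both sides. Their triples contain points $y_1,y_2\in A_t^-$ with $Y\subset[y_1,y_2]$ and $y_2-y_1\le3r_j$. Thus $t$ belongs to the set $S$ of Lemma 4.4 for $Y$ and $\ell=3r_j$. There are $n^{j+1}$ possible children, so

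$$M_{j+1}\le4M_j+Cn^{j+1}r_j^\beta\le4M_j+Cn^{(1-\beta)j}.$$

Since $M_0\le L|\Delta|$ and $n^{1-\beta}\ge8$, we obtain $M_j\le Cr_j^{\beta-1}$.

Choose $j$ with $r_{j+1}\le r<r_j$. If $(y,t)$ is free and $\operatorname{dist}(y,A_t^-)\le r$, then $y$ lies in a marked interval of generation $j$. The measure in question is therefore at most $r_jM_j\le Cr^\beta$. ∎

## 5. Separation of level curves

By monotonicity, $\varphi(y,t)=\partial_t\gamma_t(y)\ge0$ exists for a.e. $(y,t)$. We show that it is rarely small at free points. In this section $t\in T_0$ and $t<\sup T$. For small $h>0$ we write

$$w=\gamma_{t+h}-\gamma_t,\qquad X=X(y,t),\qquad X_h=X(y,t+h).$$

**5.1. The convex region.** Away from attached points, convexity keeps the curves apart.

**Lemma 5.1.** *Let $|y_0|\le1$ and $0<r\le1$. Suppose that $\delta=k(y_0,t)\ge4Lr^\beta$ and $\operatorname{dist}(y_0,A_t^-\cup A_t^+)>r$. Then $\varphi(y_0,t)\ge\delta r^2/16$, provided that the derivative exists.*

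*Proof.* On $Y=[y_0-r,y_0+r]$ we have $k\ge\delta/2$, by (3.5). By Lemma 4.3 all these points are free, so $H_t=-g'(X,t)$ a.e. on $Y$.

We have $u^+(X_h)\ge t+h$. By upper semicontinuity, $u^+(X_h)\to t$ uniformly on $Y$. For small $h$, (3.6) and (3.1) therefore give

$$H_{t+h}\le-g'(X,u^+(X_h))+Lw\le H_t-\delta h/4+Lw.$$

By (3.7), $-\partial_y(a\dot w)+Lw\ge\delta h/4$ on $Y$.

Let $\psi$ solve $-\partial_y(a\dot\psi)=1$ on $Y$ with zero boundary values. Then $a\dot\psi=y^*-y$ for some $y^*\in Y$. Integration gives $0\le\psi\le4r^2$ and $\psi(y_0)\ge r^2/2$. Since $L\psi\le1$, the function $\delta h\psi/8$ is a subsolution. The maximum principle yields $w(y_0)\ge\delta hr^2/16$. ∎

Lemma 5.1 and Proposition 4.5 imply that, for $0<r\le1$,

$$\omega\big(\{k>0,\ \varphi<r^2k/16\}\big)\le\omega\big(\{0<k<4Lr^\beta\}\big)+Cr^\beta\le Cr^\beta.\tag{5.1}$$

**5.2. The concave region.** Here the gap between two curves is essentially convex, whatever jumps occur.

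**Lemma 5.2.** *For a.e. $t\in T_0$ the following holds. If $k(\cdot,t)\le-\delta<0$ on a closed interval $Y\subset[-3,3]$, then for all $\varepsilon>0$,*

$$|\{y\in Y:(y,t)\text{ is free and }\varphi(y,t)<\varepsilon\}|\le C\sqrt{\varepsilon/\delta}.$$

*Proof.* Define

$$\chi_h(y)=h^{-1}|\{\tau\in(t,t+h):(y,\tau)\text{ is free}\}|\in[0,1].$$

Where $w>0$, we have $t\le u^+(X)\le u^-(X_h)\le t+h$. The curve of each free level in $(t,t+h)$ passes strictly between $X$ and $X_h$, so $u^-(X_h)-u^+(X)\ge h\chi_h$. For small $h$, (3.6) gives

$$H_{t+h}-H_t\ge g'(X,u^+(X))-g'(X,u^-(X_h))-Lw\ge\tfrac12\delta h\chi_h-Lw.$$

On $\{w=0\}$ we have $\chi_h=0$, and $H_{t+h}=H_t$ a.e. Thus

$$\partial_y(a\dot w)+Lw\ge\tfrac12\delta h\chi_h\qquad\text{a.e. on }Y.$$

Let $\psi$ solve $\partial_y(a\dot\psi)+L\psi=0$ with $\psi(0)=1$ and $\dot\psi(0)=0$. On $[-3,3]$ we have $1\ge\psi\ge1-9L\ge1/2$. Put $W=w/\psi$ and $q=a\psi^2\dot W$. Then

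$$\dot q=\psi\big(\partial_y(a\dot w)+Lw\big)\ge\delta h\chi_h/4.$$

So $q$ is nondecreasing, and $Y\cap\{W<2\varepsilon h\}$ is an interval. It contains $Y\cap\{w<\varepsilon h\}$.

Split this interval into four consecutive parts, on each of which $\chi_h$ has the same integral $m$. Each part has length at least $m$. By symmetry, suppose that $q\ge0$ between the second and third parts. On the fourth part we then have $\dot W\ge q\ge\delta hm/4$. Since $0\le W<2\varepsilon h$, it follows that $m^2\le8\varepsilon/\delta$. Hence

$$\int_{Y\cap\{w/h<\varepsilon\}}\chi_h\,dy\le C\sqrt{\varepsilon/\delta}.$$

By the Lebesgue density theorem and Fubini's theorem, for a.e. $t$ we have $\chi_h\to1$ and $w/h\to\varphi$ at a.e. free $y$. Fatou's lemma concludes the proof. ∎

For $i\ge1$ put $\delta_i=2^{-i}L$ and $\rho_i=(\delta_i/4L)^{1/\beta}$. Fix $t$. By (3.5), the set $\{|y|\le1:\delta_i<-k\le2\delta_i\}$ is covered by at most $3/\rho_i$ intervals of length $\rho_i$ on which $k\le-\delta_i/2$. We apply Lemma 5.2 to each of them with $\varepsilon=2\delta_ir^2$, and integrate in $t$. Since $\beta<1$,

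$$\omega\big(\{k<0,\ \varphi<r^2|k|\}\big)\le C\sum_{i\ge1}2^{-i}\min\{1,\,r\,2^{i/\beta}\}\le Cr^\beta.\tag{5.2}$$

**5.3. Proof of Theorem 3.1.** The total mass of $\omega$ is at most $C$. So (5.1) and (5.2) give

$$\omega\big(\{|k|>\lambda\varphi\}\big)\le C\lambda^{-\beta/2}\qquad\text{for all }\lambda>0.\tag{5.3}$$

On each vertical line in $B_1$, the function $u$ is the generalized inverse of $t\mapsto\gamma_t(y)$. Its derivative is the image of $dt$ under this map, and it splits as follows.

- The levels that are not free give the jump part.
- The free levels with $\varphi=0$ give the Cantor part.
- The levels with $\varphi>0$ give the absolutely continuous part, with density $1/\varphi$.

These are the slices of the corresponding parts of $D_2u$ [3, Theorem 3.108]. Since $|\dot\gamma_t|\le1/10$, we also have $|Du|\le2D_2u$. At a free point, $g''(X,u(X))=k$. Consequently,

$$\int_{B_1}|g''(x,u)|\,|D^cu|\le2\,\omega(\{\varphi=0\})=0,$$

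and

$$\int_{B_1\cap\{V>\lambda\}}V\,dx\le2\,\omega\big(\{2|k|>\lambda\varphi\}\big)\le C\lambda^{-\beta/2},$$

both by (5.3). ∎

## 6. Examples

**Theorem 6.1.** *Let $\Omega=(0,1)\times(-2,2)$ and $\Delta=[0,1]$. For each of the following statements there is a data term whose unique global minimizer $u$ satisfies it.*

(a) *$g\in C^\infty$ and $g''(x,u)\nabla u\notin L^{3/2}_{\rm loc}$.*

(b) *For a prescribed $\beta\in(0,1)$, $g$ satisfies (3.1), and $g''(x,u)\nabla u\notin L^p_{\rm loc}$ for every $p>1+\beta/2$.*

(c) *$g\in C^\infty$ and $D^cu\ne0$.*

The proof occupies the rest of this section. We prescribe the level curves and then calibrate them.

**6.1. Calibration.** Let $\gamma:[0,1]^2\to[0,1/4]$ be one of the functions $\gamma(y,t)$ given below. Each is nondecreasing in $t$ and satisfies $\dot\gamma=0$ at $y=0$ and $y=1$. Put

$$u(x)=|\{t:\gamma(x_1,t)<x_2\}|.$$

Choose $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[-1/2,1/2]$, and define

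$$\phi(x,t)=\chi(x_2-\gamma)\,\frac{(-\dot\gamma,1)}{\sqrt{1+\dot\gamma^2}}.$$

The complete graph $\Gamma=\{(x,t)\in\overline\Omega\times\Delta:u^-(x)\le t\le u^+(x)\}$ is closed. Let $\vartheta\in C^\infty(\mathbb R^3)$ vanish exactly on $\Gamma$, and set

$$g(x,t)=\int_0^t\operatorname{div}_x\phi(x,s)\,ds+\vartheta(x,t)^4.$$

The field $\phi$ has no normal component on $\partial\Omega$, and $|\phi|\le1$. For every competitor $w$, therefore,

$$F(w)=\int_0^1\Big(P(\{w>t\})-\int_\Omega\phi(\cdot,t)\cdot D\mathbf 1_{\{w>t\}}\Big)dt+\int_\Omega\vartheta(x,w)^4\,dx\ge0.$$

Equality holds for $w=u$. It also forces $(x,w(x))\in\Gamma$ a.e., so $u$ is the unique minimizer.

Along the curves we have $g''=-\partial_tH$, where $H=\ddot\gamma\,(1+\dot\gamma^2)^{-3/2}$. With $\varphi=\partial_t\gamma$, a change of variables gives

$$\int_{[\frac14,\frac34]\times[0,\frac14]}|g''(x,u)\nabla u|^p\,dx\ \ge\ \iint_{\{\frac14\le y\le\frac34,\ \varphi>0\}}|\partial_tH|^p\varphi^{1-p}\,dy\,dt.\tag{6.1}$$

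**6.2. Smooth data.** Take $\gamma=\frac t8\cos^2\pi y$, so that $g$ is smooth. At $y=1/2$ we have $\partial_tH=\pi^2/4$, while $\varphi=\frac18\cos^2\pi y$ vanishes quadratically. Thus (6.1) diverges for $p=3/2$, which proves (a). The minimizer is $8x_2/\cos^2\pi x_1$ truncated to $[0,1]$, and it is discontinuous at a single point.

**6.3. Hölder data.** For $j\ge1$ and $t\in T_j=[\frac1{j+1},\frac1j]$, put $\sigma_j(t)=\sin\big(2\pi\,2^jj(j+1)t\big)$. Define $\gamma$ by $\gamma(y,0)=0$ and

$$\partial_t\gamma=\tfrac18\,2^{-(2+\beta)j}\big(|\sigma_j(t)|+\sigma_j(t)\cos(2^j\pi y)\big)\qquad\text{on }T_j.$$

The function $\sigma_j$ vanishes at both ends of $T_j$ and has mean zero there. Its primitive is bounded by $2^{-j}$. Hence, for $t\in T_j$, the part of $\gamma$ that depends on $y$ is $\cos(2^j\pi y)$ times a factor of size at most $2^{-(3+\beta)j}$.

It follows that the first three $y$-derivatives of $\gamma$ are bounded. Moreover, $\partial_t\gamma$, $\partial_t\dot\gamma$, and $\partial_t\ddot\gamma$ are continuous and uniformly $\beta$-Hölder in $y$. This gives (3.1).

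Consider the subset of $[\frac14,\frac34]\times T_j$ on which $\sigma_j\ge1/2$ and $\cos(2^j\pi y)\ge1/2$. For large $j$ it has area at least $cj^{-2}$. On it, $|\partial_tH|$ is comparable to $2^{-\beta j}$ and $\varphi$ is comparable to $2^{-(2+\beta)j}$. Its contribution to (6.1) is at least

$$c\,j^{-2}\,2^{(2p-2-\beta)j},$$

which is unbounded when $p>1+\beta/2$. This proves (b).

**6.4. A Cantor part.** Take $\gamma=\gamma(t)$ smooth, with $\gamma'\ge0$ vanishing exactly on a Cantor set of positive measure. Then $\gamma$ is strictly increasing, so $u$ is continuous. The map $\gamma$ sends the Cantor set to a null set, to which $Du$ assigns positive mass. This proves (c). ∎

## 7. Conclusion

We have determined how steep global solutions of the planar total variation model can be away from their jumps. For smooth data terms, the weighted gradient $\partial_t^2g(x,u)\nabla u$ is locally integrable to every power below $3/2$, and in general not to the power $3/2$. When $\partial_t^2g$ is only $\beta$-Hölder in $x$, the optimal exponent is $1+\beta/2$. The thresholding argument that makes the lifted problem exact also limits how often level curves can leave and rejoin a jump.

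We do not know whether the weak $L^{3/2}$ estimate holds for smooth data. Our counting argument uses the fact that level sets are curves, and it does not settle higher dimensions or Huber regularization. Data terms with kinks, such as the truncated quadratic and the absolute differences used in the experiments of [13], fall outside (3.1). Smooth robust penalties and squared differences of smooth images are covered.
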